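# Hitting-Time Bounds for Distributed Bregman-Distance Min-Max Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the network affects the two algorithms of Srivastava, Nedić and Stipanović for minimizing the largest of $m$ private convex Lipschitz costs. Our bounds involve the largest expected hitting time $H$ of the random walk that runs backward through the weight matrices. Suppose that cost values are exact, stochastic subgradients are unbiased and bounded, and the Bregman distance is convex in its second argument. Then the exact-penalty algorithm, suitably initialized and tuned, gives every agent a point with expected error $O(\sqrt{H/T})$ after $T\ge H$ iterations. The weights may be time-varying and only row-stochastic. For jointly convex distances, the bound holds for the last iterate. Conversely, in the Euclidean case and on every fixed strongly connected network, no common penalty parameter and no nonincreasing step sizes improve the worst-case error by more than an absolute constant. For fixed doubly stochastic weights and bounded costs, the upper bound also holds for the running averages of the primal-dual algorithm, even with noisy cost values.

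## 1 Introduction

Srivastava, Nedić and Stipanović [14] proposed two methods by which a network can minimize the largest of its agents' costs. In both, an agent averages its neighbors' estimates of the decision $x$ and of the optimal value $\eta$, and then takes a Bregman step on its own part of the epigraph problem. Their analysis is asymptotic and uses doubly stochastic weights. They leave error bounds for future work, and suggest a scaling of order $m^{3/2}$ for special costs such as linear ones.

We ask which property of the weights determines the speed of these methods. For sums of costs, the usual answer is the spectral gap [4, 10]. The penalized problem of [14] is an average of $m$ functions with Lipschitz constants of order $m$. Spectral bounds therefore suggest about $m^2/(\text{gap}\cdot\varepsilon^2)$ iterations for accuracy $\varepsilon$. A maximum, however, does not require the agents to have equal influence. It only requires each constraint to be enforced often enough. This leads to a hitting time $H$, and we prove three results in terms of it.

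1. With exact values and bounded stochastic subgradients, the tuned exact-penalty algorithm needs $O(H/\varepsilon^2)$ iterations on any sequence of row-stochastic matrices with $H<\infty$. Positive diagonals and consensus are not required (Theorem 1).
2. In the Euclidean case, with a common penalty and nonincreasing steps, this order is sharp for *each* fixed irreducible matrix (Theorem 2).
3. For a fixed irreducible doubly stochastic matrix and bounded costs, both algorithms attain this order with running averages, under second-moment bounds on the noise (Theorem 3).

With Metropolis weights on any connected undirected graph, the error bound becomes $O(m/\sqrt T)$. On a square grid it becomes $O(\sqrt{m\log m/T})$.

You, Tempo and Xie [16] and Xie et al. [15] observed that an epigraph formulation makes balanced weights unnecessary, and proved convergence of related methods. Even [5] obtained hitting-time upper and lower bounds for smooth sums when a single token moves through the network. In our setting all agents update at once, and the walk appears only in the proofs. Other decentralized methods for finite maxima are given in [2, 8, 18]. To our knowledge, neither a hitting-time rate nor a matching lower bound was known for the algorithms of [14]. Our lower bound concerns the exact-penalty iteration itself. It does not apply to protocols that, for instance, flood the largest cost value through the network.

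Section 2 sets up the problem and defines $H$. Section 3 gives the upper and lower bounds for the exact-penalty algorithm. Section 4 treats the primal-dual algorithm, Section 5 evaluates the bounds on several networks, and Section 6 concludes.

**Notation:** The agents form the set $V=\{1,\dots,m\}$, with $m\ge2$. The space $\mathbb R^n$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. A matrix is *stochastic* if it is nonnegative with unit row sums. Inequalities between vectors are componentwise, $\Pi_D$ is the projection on an interval $D$, and $\mathbf 1_{\{\cdot\}}$ is an indicator.

## 2 Problem Formulation

The agents want to solve
$$\min_{x\in X} f(x),\qquad f(x)=\max_{i\in V}f_i(x),$$
where $X$ is closed and convex, and only agent $i$ knows $f_i$. Each $f_i$ is convex and $1$-Lipschitz on $X$; other Lipschitz constants are handled by scaling. We fix a solution $x^*$, and write $\eta^*=f(x^*)$ and $z^*=(x^*,\eta^*)$.

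Let $B(y,x)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle$, where $\omega$ is $1$-strongly convex on $X$. As usual, $\omega$ is differentiable on a convex set containing the iterates. If $x^+$ minimizes $\langle g,y\rangle+B(y,x)$ over $y\in X$, then for all $y\in X$,
$$\|x^+-x\|\le\|g\|_*,\qquad B(y,x^+)\le B(y,x)+\langle g,y-x\rangle+\tfrac12\|g\|_*^2. \tag{1}$$
These standard inequalities appear in the proofs of Lemmas 4 and 5 of [14]. For $u=(u_x,u_\eta)$ and $z=(x,\eta)$, we put
$$\mathbf B(u,z)=B(u_x,x)+\tfrac14(u_\eta-\eta)^2 .$$

Communication is described by deterministic stochastic matrices $W_0,W_1,\dots$. The *backward walk* from agent $j$ at time $t$ starts at $J_t=j$. It moves from $J_{k+1}=l$ to $J_k=p$ with probability $[W_k]_{lp}$. We denote its expectation by $\mathsf E$, and reserve $\mathbb E$ for the noise in the algorithm. Define
$$\tau^i_{t,j}=\min\big\{t,\ \min\{\ell\ge1: J_{t-\ell+1}=i\}\big\},\qquad H=\sup_{t,i,j}\mathsf E\,\tau^i_{t,j}.$$
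Thus $\tau^i_{t,j}$ counts the updates we must trace back before finding one made by agent $i$.

If $W_k=W$ is fixed and irreducible, let $\sigma_i\ge0$ be the first time at which the Markov chain with matrix $W$ is at $i$. Then
$$H=1+\max_{i,j}\mathsf E_j\sigma_i .$$

## 3 Exact Penalty Function Approach

### 3.1 Penalty-Based Algorithm

Agent $i$ holds $z_k^i=(x_k^i,\eta_k^i)$, and all agents start from the same $z_0=(x_0,\eta_0)$. At time $k$, agent $i$ forms
$$\tilde z_k^i=(\tilde x_k^i,\tilde\eta_k^i)=\sum_{l}[W_k]_{il}z_k^l,\qquad a_k^i=\mathbf 1_{\{f_i(\tilde x_k^i)\ge\tilde\eta_k^i\}} . \tag{2}$$
We call the agent *active* if $a_k^i=1$. Using a subgradient estimate $d_k^i$, it sets
$$x_{k+1}^i=\operatorname*{argmin}_{y\in X}\big[s_ka_k^i\langle d_k^i,y\rangle+B(y,\tilde x_k^i)\big],\qquad \eta_{k+1}^i=\tilde\eta_k^i+2(s_ka_k^i-\delta_k). \tag{3}$$
This is algorithm (10)–(11) of [14] with step size $\alpha_k$, common penalty $r$ and $\omega_\eta(\zeta)=\zeta^2/4$, written in terms of $s_k=r\alpha_k$ and $\delta_k=\alpha_k/m$.

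### 3.2 Assumptions

Let $\mathcal F_k$ be the history before the oracle calls at time $k$.

**Assumption 1** *The hitting time $H$ is finite.*

The network assumptions of [14] imply this, because they make all entries of sufficiently long products of the $W_k$ uniformly positive.

**Assumption 2** *The vector $\mathbb E[d_k^i\mid\mathcal F_k]$ is a subgradient of $f_i$ at $\tilde x_k^i$, and $\|d_k^i\|_*\le1$.*

**Assumption 3** *The distance $B(y,x)$ is convex in $x$ for each $y$.*

For the upper bound we take $r=4H/m$ and a horizon $T\ge H$. The steps are constant or decrease linearly:
$$\delta_k=\frac{s_k}{4H},\qquad s_k=s_T+\Delta(T-k),\qquad 0\le\Delta\le\frac{s_T}{H}. \tag{4}$$
Any upper bound on $H$ may replace $H$ in this choice and throughout Section 3.3.

### 3.3 Algorithm Convergence

We never estimate the disagreement between agents. In its place we use the following comparison principle.

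**Lemma 1.** *Fix $i$ and $t$. Suppose that numbers $h_k^l$ satisfy $h_0^l\le M$ for all $l$ and, for $k<t$,*
$$h_{k+1}^i\le M+c_k,\qquad h_{k+1}^l\le\sum_p[W_k]_{lp}h_k^p+c_k\quad(l\ne i).$$
*Then $h_t^j\le M+\mathsf E\sum_{\ell=1}^{\tau}c_{t-\ell}$ for every $j$, where $\tau=\tau^i_{t,j}$. Moreover, $\mathsf E[\tau(\tau+1)/2]\le H^2$.*

*Proof.* If $t=0$, then $\tau=0$. If $t\ge1$ and $j=i$, then $\tau=1$. Otherwise $\tau=1+\tau^i_{t-1,J_{t-1}}$. The first claim follows by induction on $t$.

The Markov property gives $\mathsf E\max\{\tau-\ell,0\}\le H\,\mathsf P(\tau>\ell)$. Summing over $\ell\ge0$ gives the second claim. □

The next lemma shows that each agent always holds an upper bound on the largest cost at its own iterate, although it knows only one of the costs.

**Lemma 2.** *Let Assumptions 1 and 2 and relation (4) hold, and let $f(x_0)\le\eta_0$. Then, for every realization of the noise,*
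$$f(x_t^j)\le\eta_t^j+s_t\qquad\text{for all } j\in V,\ 0\le t\le T .$$

*Proof.* Fix $i$ and consider the convex function $\varphi(x,\eta)=f_i(x)-\eta$. By (1), an active agent moves $x$ by at most $s_k$. Its activity also adds $2s_k$ to $\eta$. Hence, for every agent $l$,
$$\varphi(z_{k+1}^l)\le\varphi(\tilde z_k^l)-s_ka_k^l+2\delta_k . \tag{5}$$

We prove $\varphi(z_t^j)\le s_t$ by induction on $t$. Suppose this holds at all times $k<t$. Convexity then gives $\varphi(\tilde z_k^i)\le s_k$. If agent $i$ is active, (5) yields $\varphi(z_{k+1}^i)\le2\delta_k$. If it is inactive, then $\varphi(\tilde z_k^i)<0$, and the same bound holds. For $l\ne i$, convexity and (5) give
$$\varphi(z_{k+1}^l)\le\sum_p[W_k]_{lp}\varphi(z_k^p)+2\delta_k .$$
Since $\varphi(z_0)\le0$, Lemma 1 applies with $M=0$ and $c_k=2\delta_k$. It gives
$$\varphi(z_t^j)\le\frac1{2H}\,\mathsf E\Big[\tau s_t+\Delta\frac{\tau(\tau+1)}2\Big]\le\frac{s_t+\Delta H}2\le s_t .$$
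As $i$ was arbitrary, the claim follows. □

Each constraint is handled with its own stopping time, so the walk never has to visit all the agents. It remains to show that $\eta$ becomes small.

**Lemma 3.** *Let Assumption 2 hold. If $u\in X\times\mathbb R$ is $\mathcal F_k$-measurable and $f(u_x)+2s_k\le u_\eta$, then*
$$\mathbb E[\mathbf B(u,z_{k+1}^i)\mid\mathcal F_k]\le\mathbf B(u,\tilde z_k^i)-\delta_k(\tilde\eta_k^i-u_\eta)+\delta_k^2 .$$

*Proof.* We omit the indices $k$ and $i$ on the iterates and steps. By (1), the subgradient inequality and an expansion of the square, the left side is at most
$$\mathbf B(u,\tilde z)+sa\big(f_i(u_x)-f_i(\tilde x)\big)+\tfrac12s^2a+(sa-\delta)(\tilde\eta-u_\eta)+s^2a+\delta^2 .$$
If $a=1$, then $f_i(u_x)-f_i(\tilde x)\le u_\eta-2s-\tilde\eta$. The terms containing $a$ therefore sum to at most $-s^2a/2\le0$. □

We can now state the upper bound. Part (b) adapts the moving comparison points of Zamani and Glineur [17] and Liu and Zhou [7]. Here those points are themselves averaged through the network.

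**Theorem 1.** *Let Assumptions 1–3 hold, and let $T\ge H$, $f(x_0)\le\eta_0$ and $\mathbf B(z^*,z_0)\le R^2$. Put $s=R\sqrt{H/T}$ and $\delta_k=s_k/(4H)$. Then algorithm (2)–(3) has the following properties for every agent $j$.*

*(a) Let $s_k=s$, and let $x^j_{\rm best}$ be an iterate $x_k^j$, $0\le k\le T$, with the smallest $\eta_k^j$. Then*
$$\mathbb Ef(x^j_{\rm best})-\eta^*\le12R\sqrt{H/T}.$$

*(b) Let $B$ be jointly convex, as the Euclidean and entropy distances are, and let $s_k=s(T+H-k)/T$. Then*
$$\mathbb Ef(x^j_T)-\eta^*\le34R\sqrt{H/T}.$$

*Proof.* Both step rules satisfy (4). Let $u_0=(x^*,\eta^*+2s_0)$. Since $\eta_0\ge\eta^*$, we have $\mathbf B(u_0,z_0)\le R^2+s_0^2$.

(a) Write $\delta=\delta_k$. Let the row vector $p_k$ be the law of $J_k$ for a backward walk started at time $T$, so that $p_k=p_{k+1}W_k$. Define
$$\beta_k=\sum_lp_k(l)\,\mathbb E\mathbf B(u_0,z_k^l),\qquad \bar\eta_k=\sum_lp_k(l)\,\mathbb E\eta_k^l .$$
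Lemma 3 and Assumption 3 give $\beta_{k+1}\le\beta_k-\delta(\bar\eta_k-\eta^*-2s)+\delta^2$. Summing over $k$,
$$\mathbb E\min_{l,\,k\le T}\eta_k^l\le\frac1T\sum_{k<T}\bar\eta_k\le\eta^*+2s+\delta+\frac{R^2+s^2}{\delta T}\le\eta^*+\frac{41}4s .$$

Next, apply Lemma 1 to $h_k^l=-\eta_k^l$, with target agent $j$, $c_k=2\delta$ and $M=-\min_{k\le T}\eta_k^j$. The initial condition holds because $\eta_0$ is common to all agents. We obtain
$$\min_{k\le T}\eta_k^j\le\min_{l,\,k\le T}\eta_k^l+2\delta H .$$
Since $2\delta H=s/2$, Lemma 2 gives an expected error of at most $(41/4+1/2+1)s\le12s$.

(b) Let $\lambda_k=s+\sum_{\ell=k}^{T-1}\delta_\ell$ and $\theta_k=\delta_k/\lambda_k$. Starting from $u_0^i=u_0$, define
$$\tilde u_k^i=\sum_l[W_k]_{il}u_k^l,\qquad u_{k+1}^i=(1-\theta_k)\tilde u_k^i+\theta_k(\tilde x_k^i,\ \tilde\eta_k^i+3s_k).$$
The point $u_{k+1}^i$ is $\mathcal F_k$-measurable. By induction, it satisfies the hypothesis of Lemma 3 at time $k$; this uses Lemma 2, the convexity of $f$ and the monotonicity of $s_k$.

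Let $e_k^i$ and $\tilde e_k^i$ be the last coordinates of $u_k^i$ and $\tilde u_k^i$. Since $1-\theta_k=\lambda_{k+1}/\lambda_k$, we have
$$\mathbf B(u_{k+1}^i,\tilde z_k^i)\le\frac{\lambda_{k+1}}{\lambda_k}\mathbf B(\tilde u_k^i,\tilde z_k^i)+\frac{9s_k^2\delta_k}{4\lambda_k},$$
$$\delta_k(\tilde\eta_k^i-e_{k+1}^i)=\lambda_{k+1}(e_{k+1}^i-\tilde e_k^i)-3s_k\delta_k .$$
Set $\Psi_k^i=e_k^i+\mathbf B(u_k^i,z_k^i)/\lambda_k$. Substitute these two relations in Lemma 3 and divide by $\lambda_{k+1}$. Using joint convexity, $s_k\le2s\le2\lambda_k$ and $\delta_k\le s_k/4$, we get
$$\mathbb E[\Psi_{k+1}^i\mid\mathcal F_k]\le\sum_l[W_k]_{il}\Psi_k^l+\frac{8s_k\delta_k}{\lambda_{k+1}} .$$

With $q=T-k$, the inequalities $1\le H\le T$ give
$$\lambda_{k+1}=\frac{s}{4HT}\Big[4HT+\frac{q(q-1)}2+(q-1)H\Big]\ge\frac{s(q+H)^2}{8HT}.$$
Hence $s_k\delta_k/\lambda_{k+1}\le2s/T$, and so $\mathbb E\Psi_T^j\le\Psi_0+16s$, where $\Psi_0$ is the common initial value. Since $\lambda_0\ge\max\{s,\ sT/(8H)\}$,
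$$\Psi_0\le\eta^*+4s+\frac{R^2+4s^2}{\lambda_0}\le\eta^*+16s .$$
Finally, $\eta_T^j\le e_T^j+(\eta_T^j-e_T^j)^2/(4s)+s\le\Psi_T^j+s$. Lemma 2 adds at most $s_T\le s$, for a total of $34s$. □

### 3.4 A Matching Lower Bound

We now show that $H$ is needed on every fixed network. The example combines two obstructions. Large steps are wasted on a chain of affine functions shared by all agents. Small steps make progress only as fast as the network reconciles two agents that pull in opposite directions. Chain constructions are classical [11], and Scaman et al. [13] use distant agents in their lower bounds for sums.

**Theorem 2.** *Let $W_k=W$ be stochastic and irreducible, and let $T\ge H$. Fix any positive nonincreasing sequence $s_k$, any sequence $\delta_k$ and any $\eta_0$. There are $n\le T+2$ and convex, piecewise linear, $1$-Lipschitz costs on the Euclidean space $X=\mathbb R^n$ with the following property. Run (2)–(3) from $x_0=0$, with $\omega=\frac12\|\cdot\|^2$ and exact subgradients. Then every point $x$ in the convex hull of $\{x_k^i:i\in V,\ k\le T\}$ satisfies*
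$$f(x)-\eta^*\ge\frac1{96}\sqrt{H/T}.$$
*For $\eta_0=1$, the example satisfies $f(x_0)\le\eta_0$ and $\mathbf B(z^*,z_0)\le1$.*

*Proof.* Put $\varepsilon=\sqrt{H/T}/48$ and $L=\lfloor(H-1)/2\rfloor$. Since $H\ge2$, we have $L+1\ge H/4$. There are distinct agents $a,b$ with
$$\mathsf P_b(\sigma_a\le L)\le\tfrac12 . \tag{6}$$
This is clear if $L=0$. If $L\ge1$ and there were no such pair, the Markov property would give $\mathsf E_j\sigma_i<2L\le H-1$ for all $i,j$, a contradiction.

*The costs.* Let $k_0$ be the number of times $k<T$ with $s_k>24\varepsilon$. Consider the scalar recursion
$$\zeta_0=\eta_0,\qquad \zeta_{k+1}=\zeta_k+2\big(s_k\mathbf 1_{\{\zeta_k\le\varepsilon\}}-\delta_k\big).$$
Let $b_1\ge\dots\ge b_N>24\varepsilon$ be the steps $s_k$ at those times $k<k_0$ for which $\zeta_k\le\varepsilon$. Write $x=(y,w,v)\in\mathbb R\times\mathbb R\times\mathbb R^N$, and define
$$h_1=\varepsilon-\frac{v_1}2,\qquad h_l=\frac{6\varepsilon}{b_{l-1}}v_{l-1}-\frac{v_l}2-2\varepsilon\quad(2\le l\le N),\qquad \ell_\pm=\pm\frac y2-\varepsilon w .$$
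Let $h=\max\{-\varepsilon,h_1,\dots,h_N\}$, with $h=-\varepsilon$ if $N=0$. Set
$$f_a=\max\{h,\ell_+\},\qquad f_b=\max\{h,\ell_-\},\qquad f_i=h\quad(i\ne a,b).$$
All gradients have norm less than $1$. The optimal value is $\eta^*=-\varepsilon$. It is attained at $w=1$ and $v_1=4\varepsilon$ (if $N\ge1$), with all other coordinates zero. Since $f(0)\le\varepsilon\le1/48$, the last assertion of the theorem follows.

*Large steps.* The move $v\mapsto v-b_l\nabla h_l$ has three effects on the pieces that are present:

- it lowers $h_l$ by at least $b_l/4>6\varepsilon$;
- it raises $h_{l+1}$ by exactly $3\varepsilon$;
- it raises $h_{l-1}$ by $3\varepsilon b_l/b_{l-1}\le3\varepsilon$.

All other pieces are unchanged. Thus, after the moves $1,\dots,l$, we have $h_{l+1}=\varepsilon$ if $l<N$, and all other $h_p$ are at most $-2\varepsilon$.

Until $N$ moves have been made, all agents therefore have the same state, the same cost value $\varepsilon$ and the same gradient. Their common $\eta$ follows $\zeta_k$. After the last move and before time $k_0$, we have $\zeta_k>\varepsilon$, so no agent is active. At time $k_0$, every agent has $y=w=0$ and all $h_l\le-2\varepsilon$. From then on, $v$ stays fixed and $h$ is locally constant.

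*Small steps.* For $k\ge k_0$, only $a$ and $b$ can move $x$ after averaging. They subtract $p_k\nabla\ell_+$ and $q_k\nabla\ell_-$, respectively, where $0\le p_k,q_k\le24\varepsilon$. Set $P_k=Q_k=0\in\mathbb R^m$ for all integers $k\le k_0$. For $k\ge k_0$, let
$$P_{k+1}^i=(WP_k)^i+p_k\mathbf 1_{\{i=a\}},\qquad Q_{k+1}^i=(WQ_k)^i+q_k\mathbf 1_{\{i=b\}} .$$
Then
$$y_k^i=\tfrac12(Q_k^i-P_k^i),\qquad w_k^i=\varepsilon(P_k^i+Q_k^i)\ge0 .$$
We can have $p_k>0$ only if $\ell_+(\tilde x_k^a)\ge-\varepsilon$, which implies $(WP_k-WQ_k)^a\le4\varepsilon$. The symmetric statement holds for $q_k$. By induction,
$$|P_k^i-Q_k^i|\le28\varepsilon\qquad\text{for all }i,k. \tag{7}$$

Let $M_k=\max_{t\le k}\max_iP_t^i$. Expand $P_t^b$ along the chain started at $b$, stopping when it reaches $a$ or has made $L+1$ steps. By (6),
$$P_t^b\le\tfrac12(M_t+M_{t-L-1}).$$
Agent $b$ is the only source of $Q$, so $Q_t^i\le\max_{t'\le t}Q_{t'}^b$. Using (7) twice, we obtain
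$$M_k\le56\varepsilon+\tfrac12(M_k+M_{k-L-1}),$$
that is, $M_k\le M_{k-L-1}+112\varepsilon$. Hence $M_T\le112\varepsilon(4T/H+1)\le560\varepsilon T/H$. Every iterate therefore satisfies
$$w_k^i\le\varepsilon(2M_T+28\varepsilon)\le1148\,\varepsilon^2T/H<\tfrac12 .$$
On the convex hull of the iterates, $f\ge\frac12(\ell_++\ell_-)=-\varepsilon w\ge-\varepsilon/2$. The error is thus at least $\varepsilon/2$. □

The proof is unchanged if the factor $2$ in the $\eta$-update is replaced by any positive number, except that $\mathbf B$ is then scaled differently.

Theorems 1(b) and 2 determine the Euclidean rate up to absolute constants. Take $R=1$, $T\ge H$ and any fixed irreducible $W$, and optimize over common penalties and nonincreasing steps. The resulting worst-case last-iterate error, over all dimensions, lies between $\frac1{96}\sqrt{H/T}$ and $34\sqrt{H/T}$.

## 4 Primal-Dual Approach

The indicator in (2) needs exact cost values. The primal-dual algorithm avoids this requirement. In this section, $W_k=W$ is fixed, irreducible and doubly stochastic, but not necessarily symmetric. The mean return time to each state is then $m$, so $m\le H$.

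### 4.1 Primal-Dual Algorithm

Suppose that $|f_i|\le R$ on $X$, and let $D=[-2R,2R]$. Starting from $\eta_0=0$ and $\mu_0^i=0$, each agent averages as in (2) and then sets
$$x_{k+1}^i=\operatorname*{argmin}_{y\in X}\big[\alpha\mu_k^i\langle d_k^i,y\rangle+B(y,\tilde x_k^i)\big],\qquad\eta_{k+1}^i=\Pi_D\big[\tilde\eta_k^i+2\alpha(\mu_k^i-1/m)\big], \tag{8}$$
$$\mu_{k+1}^i=\Pi_{[0,1]}\big[\mu_k^i+\gamma(F_k^i-\tilde\eta_k^i)\big]. \tag{9}$$
Here $F_k^i$ estimates $f_i(\tilde x_k^i)$. With exact values, this is algorithm (37)–(38) of [14] with quadratic distances for $\eta$ and $\mu$.

We also consider replacing (9) by
$$\mu_k^i=r_ia_k^i,\qquad 1\le r_i\le2. \tag{10}$$
If $4\alpha\le R$, this is the exact-penalty algorithm with individual penalties, because the projection on $D$ never acts. Indeed, $\eta$ increases when $\tilde\eta\le-R$, decreases when $\tilde\eta>R$, and never changes by more than $R$.

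We replace Assumption 2 by second-moment conditions.

**Assumption 4** *Conditionally on $\mathcal F_k$, the mean of $d_k^i$ is a subgradient of $f_i$ at $\tilde x_k^i$, and the mean of $\|d_k^i\|_*^2$ is at most $1$. When (9) is used, the conditional mean of $F_k^i$ is $f_i(\tilde x_k^i)$ and that of $(F_k^i)^2$ is at most $R^2$.*

### 4.2 Algorithm Convergence

The following lemma compares time averages at two different agents.

**Lemma 4.** *Suppose that $h_k,c_k\in\mathbb R^m$ satisfy $c_k\ge0$ and $h_{k+1}\le W(h_k+c_k)$. Suppose also that $h_0^l-h_T^l\le K$ for all $l$, where $K\ge0$. Then, for all $i,j$,*
$$\sum_{k<T}h_k^j\le\sum_{k<T}h_k^i+\frac{2H}m\sum_{k<T}\sum_lc_k^l+HK .$$

*Proof.* Let $S=\sum_{k<T}h_k$ and $C=W\sum_{k<T}c_k$. Then $S^l\le(WS)^l+C^l+K$ for all $l$. Iterating along the chain from $j$ until it reaches $i$ gives
$$S^j\le S^i+\sum_{l\ne i}G(j,l)(C^l+K),$$
where $G(j,l)$ is the expected number of visits to $l$ before time $\sigma_i$. We have $\sum_lG(j,l)\le H$ and $G(j,l)\le G(l,l)$.

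The expected occupation measure of a round trip from $l$ to $i$ and back is invariant, and hence uniform [1, Chapter 2]. Excluding the final return, all visits to $l$ occur on the outward leg. Therefore
$$G(l,l)=\frac{\mathsf E_l\sigma_i+\mathsf E_i\sigma_l}{m}\le\frac{2H}m .$$
Double stochasticity gives $\sum_lC^l=\sum_{k<T}\sum_lc_k^l$, which completes the proof. □

**Theorem 3.** *Let $W$ be fixed, irreducible and doubly stochastic, and let Assumptions 3 and 4 hold. Suppose that $|f_i|\le R$ on $X$, $B(x^*,x_0)\le R^2$ and $T\ge H$. Choose*
$$\alpha=\frac{mR}{5\sqrt{HT}},\qquad\gamma=\frac1{3R\sqrt{mT}} .$$
*Run (8) with either (9) or (10). Then, for every agent $j$, the average $\bar x^j=\frac1T\sum_{k<T}\tilde x_k^j$ satisfies*
$$\mathbb Ef(\bar x^j)-\eta^*\le20R\sqrt{H/T}.$$

*Proof.* Write
$$\delta=\frac\alpha m,\qquad\varphi_k^i=f_i(\tilde x_k^i)-\tilde\eta_k^i,\qquad\hat\eta_k=\frac1m\sum_l\tilde\eta_k^l .$$
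Let $b=3\alpha+2H\delta$. Since $m\le H\le T$, we have $4\alpha\le R$ and $b\le5H\delta\le R$. Thus $u=(x^*,\eta^*+b)$ lies in $X\times D$, and $\mathbf B(u,z_0)\le2R^2$.

*Primal estimate.* Repeat the computation in Lemma 3, using the nonexpansiveness of $\Pi_D$ and $0\le\mu_k^i\le2$. This gives
$$\mathbb E[\mathbf B(u,z_{k+1}^i)\mid\mathcal F_k]\le\mathbf B(u,\tilde z_k^i)-\alpha\mu_k^i(\varphi_k^i+b-3\alpha)-\delta(\tilde\eta_k^i-\eta^*-b)+\delta^2 .$$
Sum over $i$ and $k$, use Assumption 3 and double stochasticity, and divide by $\alpha$:
$$\mathbb E\sum_{k<T}\Big[\sum_l\mu_k^l\varphi_k^l+2H\delta\sum_l\mu_k^l+\hat\eta_k-\eta^*\Big]\le\frac{2R^2}\delta+T(b+\delta). \tag{11}$$

*Dual estimate.* We claim that
$$\mathbb E\max_i\sum_{k<T}\varphi_k^i\le\mathbb E\sum_{k<T}\sum_l\mu_k^l\varphi_k^l+4R\sqrt{mT}. \tag{12}$$
Under (10), this holds because $\varphi_k^i\le\sum_lr_l\max\{\varphi_k^l,0\}$.

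Under (9), put $\psi_k^l=F_k^l-\tilde\eta_k^l$. Telescoping the squared distance from $\mu_k$ to the $i$th unit vector gives, for every $i$,
$$\sum_k\psi_k^i\le\sum_{k,l}\mu_k^l\psi_k^l+\frac1{2\gamma}+\frac\gamma2\sum_{k,l}(\psi_k^l)^2 .$$
Since $\mathbb E(\psi_k^l)^2\le9R^2$, the last two terms have total expectation at most $3R\sqrt{mT}$. The variables $\varphi_k^l-\psi_k^l$ are martingale differences with second moments at most $R^2$. Hence $\mathbb E\mu_k^l\psi_k^l=\mathbb E\mu_k^l\varphi_k^l$, and
$$\mathbb E\max_i\sum_k(\varphi_k^i-\psi_k^i)\le\Big(\sum_i\mathbb E\Big[\sum_k(\varphi_k^i-\psi_k^i)\Big]^2\Big)^{1/2}\le R\sqrt{mT}.$$
This proves (12).

*Transfer to agent $j$.* Fix $i$. By (1) and convexity, Lemma 4 applies to $h_k^l=f_i(\tilde x_k^l)$, with $c_k^l=\alpha\mu_k^l\|d_k^l\|_*$ and $K=2R$. It also applies to $h_k^l=-\tilde\eta_k^l$, with $c_k^l=2\delta$ and $K=2R$. These two applications give
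$$\sum_kf_i(\tilde x_k^j)\le\sum_kf_i(\tilde x_k^i)+2H\delta\sum_{k,l}\mu_k^l\|d_k^l\|_*+2RH,$$
$$\sum_k\tilde\eta_k^i\le\sum_k\hat\eta_k+4H\delta T+2RH .$$
Combine them, maximize over $i$, and take expectations. By Jensen's inequality, (11) and (12),
$$T\big(\mathbb Ef(\bar x^j)-\eta^*\big)\le\frac{2R^2}\delta+T(b+\delta+4H\delta)+4R\sqrt{mT}+4RH .$$
The four terms are at most $10$, $2$, $4$ and $4$ times $R\sqrt{HT}$, respectively. □

## 5 Network Examples

Consider a connected undirected graph with the Metropolis weights used in the cellular example of [14]. For distinct neighbors, $W_{ij}=1/\max\{|N_i|,|N_j|\}$, where the neighborhood $N_i$ includes $i$. The remaining weight is placed on the diagonal.

The commute time between two agents is at most $m\sum1/W_{ij}$, summed over the edges of a shortest path joining them. Each vertex lies in at most three of the neighborhoods along such a path. Hence $H\le6m^2+1$; the quadratic order is due to Nonaka et al. [12]. Under the hypotheses of Theorem 3, both algorithms therefore have error $O(Rm/\sqrt T)$ on every such graph. In our normalization, this improves on the order $m^{3/2}$ suggested in [14], and it is not restricted to linear costs.

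The table gives the coefficient of $\varepsilon^{-2}$ in the iteration count, using standard hitting-time estimates [1, 6]. The middle column is the generic spectral estimate $m^2/\text{gap}$, with the gap measured by singular values and logarithms omitted. The first three rows use Metropolis weights.

| Network | Spectral estimate | Order of $H$ |
|---|---|---|
| Path | $m^4$ | $m^2$ |
| Square grid | $m^3$ | $m\log m$ |
| Bounded-degree expander | $m^2$ | $m$ |
| Directed cycle, self-weight $1/2$ | $m^4$ | $m$ |

Theorem 1 also covers weights outside the usual consensus assumptions. For a cyclic permutation matrix, there is no spectral gap and nothing is ever averaged, yet $H=m$. If at time $k$ every agent copies agent $1+(k\bmod m)$, the matrices are time-varying and unbalanced, and $H\le m+1$.

## 6 Conclusion

We have bounded the error of both algorithms of [14] in terms of a hitting time of the weights. For the Euclidean exact-penalty algorithm with a common penalty and nonincreasing steps, the bound has the correct order on every fixed strongly connected network. The upper bounds use only the convexity of the constraint violations and an elementary stopping argument. For related uses of backward products of weight matrices, see [3, 9].

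Several questions remain. We have not proved a lower bound for the primal-dual algorithm, for agent-dependent penalties or for nonmonotone steps. It would also be useful to extend Theorem 1 to subgradient noise with only a bounded second moment.

## References

1. D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.
2. H. Bai, J. Sun, Q. Cheng, Y. Wan, and L. Zhang. Group distributionally robust optimization over decentralized networks. arXiv:2610.29261, 2026.
3. S. Chatterjee and E. Seneta. Towards consensus: some convergence theorems on repeated averaging. *Journal of Applied Probability*, 14, 1977.
4. J. Duchi, A. Agarwal, and M. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57, 2012.
5. M. Even. Stochastic gradient descent under Markovian sampling schemes. In *International Conference on Machine Learning*, 2023.
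6. D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.
7. Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In *International Conference on Learning Representations*, 2024.
8. Z. Luo, L. Wang, and X. Liu. Beyond finite-sum optimization: a primal-dual method for decentralized finite-max optimization. arXiv:2610.26555, 2026.
9. A. Nedić and J. Liu. On convergence rate of weighted-averaging dynamics for consensus problems. *IEEE Transactions on Automatic Control*, 62, 2017.
10. A. Nedić, A. Olshevsky, and M. G. Rabbat. Network topology and communication-computation tradeoffs in decentralized optimization. *Proceedings of the IEEE*, 106, 2018.
11. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
12. Y. Nonaka, H. Ono, K. Sadakane, and M. Yamashita. The hitting and cover times of Metropolis walks. *Theoretical Computer Science*, 411, 2010.
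13. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. In *Advances in Neural Information Processing Systems*, 2018.
14. K. Srivastava, A. Nedić, and D. Stipanović. Distributed Bregman-distance algorithms for min-max optimization. In *Agent-Based Optimization*. Springer, 2013.
15. P. Xie, K. You, R. Tempo, S. Song, and C. Wu. Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs. *IEEE Transactions on Automatic Control*, 63, 2018.
16. K. You, R. Tempo, and P. Xie. Distributed algorithms for robust convex optimization via the scenario approach. *IEEE Transactions on Automatic Control*, 64, 2019.
17. M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
18. M. Zecchin, M. Kountouris, and D. Gesbert. Communication-efficient distributionally robust decentralized learning. *Transactions on Machine Learning Research*, 2022.
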